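# Limit theorems for the allocation stage of density-based clustering with normal and skew kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `pdfCluster` method first finds cluster cores and then allocates the other observations by comparing kernel density estimates of the groups. We study the second stage in dimension $d\ge2$, assuming that the first stage recovers the cores. For a positive Morse density and a normal or skew-normal kernel, allocation by likelihood ratio in a fixed number of blocks converges, for almost all block sizes, to an explicit partition that depends on the slant. For any block sizes it is inconsistent for the modal clusters, unless the third derivatives of the density at a saddle point satisfy a linear equation. When one of two cores encloses the other, we also treat allocation one point at a time. With the normal kernel, posterior odds and a condition on the valley between the cores, the boundary converges to the surface that minimizes the integral of the squared density. With any nonzero slant, the inner cluster fails to extend beyond its core in half of all directions. Finally, we allocate by posterior odds in order of decreasing density. This recovers compact subsets of the modal clusters for all the Morse densities considered if and only if the kernel gives mass $1/4$ to every right-angled wedge. For $d\ge3$ the spherical normal is the only product kernel with this property.

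*Keywords:* Asymmetric kernels, Cluster cores, Density-based clustering, Minimal surfaces, Modal clustering, Self-training.

## 1 Introduction

Density-based clustering has a population target. For a smooth density, the target is the partition into basins of attraction of the modes under gradient ascent (Chacón, 2015). The method of Azzalini and Torelli (2007), implemented in the R package `pdfCluster` (Azzalini and Menardi, 2014), works in two stages. It extracts cluster cores from the level sets of a kernel density estimate (KDE). It then gives each remaining observation to the group whose own KDE is largest there, updating the groups as it proceeds.

Salehi et al (2023) replaced the symmetric kernels of this method by skew-normal (SN) and skew-$t$ (ST) kernels with fitted shape. They derived bandwidths and reported that the change of kernel alters the clusters. Their work raises two questions. Does the effect of the kernel persist in large samples? And which kernel leads to the right clusters?

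Existing theory does not answer them. Consistent estimators of the cluster tree are known (Chaudhuri et al, 2014), but the tree does not label points outside the cores. Chen et al (2017) and Casa et al (2019) analyse the basins of a KDE, which `pdfCluster` does not compute. Arias-Castro and Qiao (2021) obtain the gradient flow by projecting each level set onto the next. The closest work on sequential allocation is that of Cholaquidis et al (2018), who prove consistency of a semi-supervised rule with a compactly supported kernel when a deep valley separates the classes. We know of no earlier limit theorem for the allocation stage of `pdfCluster`.

This stage evaluates the KDE of a group many bandwidths away from that group. The outcome is therefore governed by the tail of the kernel, whose influence does not fade as the bandwidth shrinks. Assuming throughout that the first stage succeeds, we find that the limit depends on both the kernel and the order of allocation.

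- **In blocks**, with a normal or SN kernel, the limit is an iterated Voronoi partition for a distance determined by the slant, for almost all block sizes (Theorem 1). The method is inconsistent for the modal clusters of a Morse density unless a linear equation holds at a saddle point (Theorem 2).
- **One point at a time**, with the normal kernel, posterior odds and a suitable closed valley, the method finds a weighted minimal surface (Theorem 3). When one core encloses the other, any nonzero slant freezes the inner cluster in half of all directions, regardless of the density (Theorem 4).
- **By decreasing density**, with posterior odds, the method is consistent for an exactly described class of kernels. This class contains no SN or ST kernel with nonzero slant (Theorem 5).

Weighted areas are known limits of graph cuts (Narayanan et al, 2006; García Trillos and Slepčev, 2016). In Theorem 3 the minimizer is reached by a greedy pass that computes no cut and never revises a label. Comparison with smooth barriers, used in its proof, is familiar from thresholding schemes (Evans, 1993). Visiting points by decreasing density is also an established device (Chazal et al, 2013; Rodriguez and Laio, 2014). What Theorem 5 adds is the characterization of the kernels.

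Section 2 defines the allocation rules. Sections 3, 4 and 5 treat the three orders, and Section 6 discusses the results and their limits. Proofs are collected in the Appendix.

## 2 Allocation via a KDE

Let $X_1,X_2,\dots$ be independent with law $P$ and a bounded, continuous, positive density $f$ on $\mathbb R^d$, $d\ge2$. Let $h=h_n\to0$ be the bandwidth. The SN product kernel is

$$K(z)=\prod_{j=1}^d2\phi(z_j)\Phi(\lambda_jz_j),\tag{1}$$

and $\lambda=0$ gives the normal kernel. If $G_m$ is the set of the $n_m$ observations currently labelled $m$, put

$$S_m(x)=\frac1{nh^d}\sum_{X_i\in G_m}K\Big(\frac{x-X_i}h\Big),\qquad \hat f_m=\Big(\frac n{n_m}\Big)^{\gamma}S_m,\qquad r_m=\log\frac{\hat f_m}{\max_{l\ne m}\hat f_l}.$$

The choice $\gamma=1$ gives the *likelihood ratios* of Azzalini and Torelli. The choice $\gamma=0$ gives *posterior odds*, with priors proportional to the group sizes.

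**Algorithm 1: The allocation stage**

1. Start from the labelled cores.
2. Select unlabelled observations by one of the following rules.
   - *Block rule.* There are $B$ steps. At step $k$, select a fraction $\pi_k$ of the initially unlabelled points, taking those with the largest $\max_mr_m$. The numbers $B$ and $\pi_k>0$ are fixed, and $\sum\pi_k=1$.
   - *Sequential rule.* Select one point with the largest $\max_mr_m$.
   - *Height rule.* Select one point with the largest value of a pilot estimate $\tilde f$ of $f$.
3. Give each selected point a label $m$ that maximizes $r_m$. Update the groups and return to Step 2.

Ties are broken arbitrarily. Azzalini and Menardi (2014) recommend a *studentized* block rule, which ranks the points by $r_m/\mathrm{se}$. We take for it the delta-method value $\mathrm{se}^2=(nh^d)^{-1}(S_m^{-1}+S_{m'}^{-1})\int K^2$, where $m$ is the best label and $m'$ the second best.

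Our standing assumption on the first stage is the following.

**(C)** There are nonempty compact sets $C_1,\dots,C_M$ with disjoint interiors, each the closure of its interior. Almost surely, the points initially labelled $m$ lie within $o(1)$ of $C_m$, and for large $n$ they include all observations in any given compact subset of the interior of $C_m$.

In Sections 3 and 5 the cores are the leaves of the cluster tree of a Morse density.

**(M)** The density $f$ is $C^3$ and vanishes at infinity. It has finitely many critical points, all nondegenerate, and $M\ge2$ modes. The core $C_m$ is the closure of the largest component of a set $\{f>t\}$ that contains the $m$th mode and no other.

Under (M) the basins $W_1,\dots,W_M$ of the modes are open and cover almost all of $\mathbb R^d$. Each $\partial C_m$ is a null set. By the Morse lemma, two cores can meet only at a saddle point $p$ whose Hessian has exactly one positive eigenvalue. Near $p$ they are the two halves of $\{f\ge f(p)\}$. At least one such *contact point* exists, at the highest level where branches of the tree merge.

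We say that the labels *converge to* open sets $V_1,\dots,V_M$ if, for every compact $E\subset V_m$, almost surely all observations in $E$ receive label $m$ for large $n$. We write $\mathrm{Err}_n$ for the fraction of observations that lie in some $W_m$ and receive a label other than $m$. Convergence to the basins implies $\mathrm{Err}_n\to0$.

The tail of (1) is described by the strictly convex $C^1$ function $Q$ and the associated squared distance to a set $L$:

$$Q(z)=\sum_{j=1}^d\big\{z_j^2+\min(\lambda_jz_j,0)^2\big\},\qquad D_L(x)=\inf_{a\in L}Q(x-a).$$

**Lemma 1** *Let $K$ be (1) and $h^2\log n\to0$. There is a sequence $\omega_n\to0$ such that, for all $x$, all nonempty groups and $\gamma\in\{0,1\}$,*

$$\big|2h^2\log\hat f_m(x)+D_{G_m}(x)\big|\le\omega_n\big\{1+\log(1+D_{G_m}(x))\big\}.$$

The condition $h^2\log n\to0$ holds for every bandwidth that decays like a power of $n$. The proofs of Theorems 1, 2 and 4 are pathwise. They therefore allow a data-driven $h$ that satisfies this condition almost surely, and estimated slants that converge almost surely to $\lambda$.

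## 3 Allocation in blocks

### 3.1 The limiting partition

Put $L_m^0=C_m$. Given $L^k_1,\dots,L^k_M$, let $U^k$ be the complement of their union, and let

$$F^k_m=\min_{l\ne m}D_{L^k_l}-D_{L^k_m},\qquad F^k=\max_mF^k_m.$$

For $k=1,\dots,B-1$ define $q_k$ and $L^k_m$ by

$$P\big(U^{k-1}\cap\{F^{k-1}\ge q_k\}\big)=\pi_kP(U^0),\qquad L^k_m=L^{k-1}_m\cup\{F^{k-1}_m\ge q_k\}.\tag{2}$$

Call the block sizes *regular* if each $q_k$ is unique and is not a local maximum value of $F^{k-1}$ on $U^{k-1}$.

**Theorem 1** *Assume (M) and (C), and let $K$ be (1), $h^2\log n\to0$ and $\gamma\in\{0,1\}$. Almost all block sizes are regular, and for $B=1$ there is no condition. For regular block sizes, the labels of the unstudentized block rule converge to the sets $V_m=\{F^{B-1}_m>0\}$, which cover almost all of $\mathbb R^d$.*

**Remark 1** The limit does not involve the bandwidth, so shrinking $h$ cannot change it. It involves the density outside the cores only through the $B-1$ numbers $q_k$.

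It does involve the slant. Take $B=1$ and the equal mixture of $N(\pm2e_1,I)$, with cores $C_\pm$. For $\lambda=0$ the limit consists of the basins $\{\pm x_1>0\}$. Now let $\lambda=\lambda_1e_1$ with $\lambda_1>0$, and let $x\ne0$ satisfy $x_1=0$. Then $D_{C_-}(x)$ equals the squared Euclidean distance to either core, while $D_{C_+}(x)$ exceeds it. So the left cluster spreads across the modal boundary.

### 3.2 Comparison with the modal clusters

Let $p$ be a contact point. Let $e$ and $v$ be unit eigenvectors of the Hessian at $p$, with eigenvalues $\alpha>0$ and $-\beta<0$. Subscripts $e$ and $v$ denote directional derivatives at $p$.

**Theorem 2** *Assume (M) and (C), and let $K$ be (1), $h^2\log n\to0$ and $\gamma\in\{0,1\}$. There is a nonzero linear form $\ell$ in the third derivatives of $f$ at $p$, with coefficients depending only on the Hessian, $v$ and $\lambda$, that has the following property. If $\ell$ does not vanish for $f$, then for every $B$ and all block sizes the block rule, studentized or not, satisfies*

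$$\liminf_{n\to\infty}\mathrm{Err}_n>0\quad\text{almost surely}.$$

*For the normal kernel one may take*

$$\ell=(\alpha+2\beta)f_{eee}-3\beta f_{evv}.\tag{3}$$

*For the studentized rule, the first assertion also holds when group $m$ has its own bandwidth vector $h(b_{m1},\dots,b_{md})$, where the $b_{mj}$ used for the first block converge to positive constants. The form $\ell$ then depends on these constants too.*

**Remark 2** Studentized ratios with group-specific bandwidths are the defaults described by Azzalini and Menardi (2014), which is why the last case is included.

For an example with the normal kernel and a common bandwidth, take a bimodal mixture of $N(\pm\mu e_1,I)$ with unequal weights. Then

$$\log f=-|x|^2/2+\log\cosh(\mu x_1+b)+\text{const},\qquad b\ne0.$$

At the saddle $f_{evv}=0$, and $f_{eee}$ is a nonzero multiple of $\tanh(\mu p_1+b)=p_1/\mu\ne0$. So the block rule is inconsistent for every such mixture.

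## 4 Allocation one point at a time

The sequential rule updates the groups after every observation. In this section $M=2$ and the second core encloses the first. We do not assume (M). The cores may, for instance, be the two components of a fixed upper level set.

### 4.1 Normal kernel

Let $\Sigma$ be the smooth boundary of a bounded domain. Write $\nu$ for its outer normal, $\kappa_i$ for its principal curvatures (positive for a sphere), and $s$ for the signed distance to $\Sigma$, positive outside. Let $w$ be smaller than the reach of $\Sigma$, so that each point of the tube $\{|s|\le w\}$ is uniquely $p+t\nu(p)$ with $p\in\Sigma$ and $|t|\le w$. Put

$$g(p,t)=f(p+t\nu(p))^2\prod_{i=1}^{d-1}\{1+t\kappa_i(p)\}.$$

This is the element of $\int f^2\,dS$ on the parallel surface $\{s=t\}$. Our valley condition is:

**(V)** The density is $C^2$ near the tube, and $t\,\partial_t\log g(p,t)\ge c_0t^2$ for $|t|\le w$, where $c_0>0$. Moreover $C_1\subset\{s<0\}$ and $C_2\subset\{s>0\}$, and the interiors of $C_1$ and $C_2$ contain $\{s=-w\}$ and $\{s=w\}$ respectively.

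Projection along the normals shows that $\Sigma$ is then the unique minimizer of $\int f^2\,dS$ among hypersurfaces in the tube that meet every normal segment.

**Theorem 3** *Assume (C) and (V). Let $K$ be the normal kernel and $\gamma=0$. Suppose that $h^2\log n\to0$ and $\Delta_n:=\{\log n/(nh^{d+2})\}^{1/2}\to0$. There is a constant $c$ such that, with*

$$\varepsilon_n=c\big(h\sqrt{\log n}+\Delta_n\big),$$

*almost surely for large $n$ the sequential rule gives label 1 to every observation with $s\le-\varepsilon_n$ and label 2 to every observation with $s\ge\varepsilon_n$.*

**Remark 3** On $\Sigma$ we have $\sum_i\kappa_i+2\partial_\nu\log f=0$. A closed hypersurface has positive mean curvature somewhere, and there $\nabla f$ crosses $\Sigma$. So $\Sigma$ is never a boundary between basins.

For example, let $f\propto\exp\{(|x|-R)^2/(2\sigma^2)\}$ in a wide enough annulus, with $R/\sigma$ large. The valley floor has radius $R$, but $\Sigma$ is the sphere of radius $\{R+\sqrt{R^2-2(d-1)\sigma^2}\}/2$.

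### 4.2 Skew-normal kernel

Theorem 3 rests on an exact cancellation between the two tails of the kernel, and a slant destroys it. Put $\delta_j=\lambda_j/\sqrt{1+\lambda_j^2}$, so that the mean of (1) is $\sqrt{2/\pi}\,\delta$.

**Theorem 4** *Assume (C) with $M=2$, and let $C_1$ lie in a bounded open set $\Omega$ whose boundary lies in the interior of $C_2$. Let $K$ be (1) with $\lambda\ne0$, and let $h^2\log n\to0$ and $\gamma\in\{0,1\}$. For every $v$ with*

$$\sum_{j=1}^d\delta_jv_j\,|\delta_jv_j|<0,\tag{4}$$

*the final group $G_1$ of the sequential rule satisfies*

$$\max_{x\in G_1}v\cdot x\to\max_{x\in C_1}v\cdot x\quad\text{almost surely}.$$

**Remark 4** Condition (4) holds for half of all directions. For $d=2$ it reads $\delta\cdot v<0$, so the inner cluster is asymptotically confined to

$$\operatorname{conv}(C_1)+\{t\delta:t\ge0\},$$

the shadow of its core in the direction of the kernel mean. This holds however deep the valley and however small the fixed slant. In the setting of Theorem 3, a whole cap of the region inside $\Sigma$ receives label 2.

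## 5 Allocation by decreasing density

Consistency can be restored by changing the order of allocation and using posterior odds. In this section $K$ is any continuous positive density whose suprema over the unit lattice cubes are summable. This includes all products of SN or ST densities. Let $Z$ have density $K$.

We assume that the pilot estimate is $C^1$ and that $\nabla\tilde f\to\nabla f$ locally uniformly, almost surely. A normal KDE with bandwidth $\tilde h\to0$ and $n\tilde h^{d+2}/\log n\to\infty$ is suitable.

**Theorem 5** *Assume (C), and let $\gamma=0$ and $nh^d/\log n\to\infty$. The following are equivalent.*

*(a) For every density satisfying (M), the labels of the height rule converge to the basins $W_1,\dots,W_M$.*

*(b) $\Pr(u\cdot Z<0,\ v\cdot Z<0)=1/4$ for all orthonormal $u,v$.*

*If (b) fails, then (a) fails for an equal mixture of two spherical normal densities. For $d\ge3$, condition (b) holds if and only if $Z/|Z|$ is uniform on the sphere. The only product kernels satisfying it are then the $N(0,\sigma^2I)$ densities.*

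**Remark 5** Condition (b) forces $\Pr(Z_j<0)=1/2$, so a nonzero slant is excluded in every dimension $d\ge2$. The product $t_7$ kernel of `pdfCluster` satisfies (b) for $d=2$, because it is invariant under quarter turns. It fails (b) for $d\ge3$.

## 6 Conclusion and discussion

The effect of the kernel reported by Salehi et al (2023) need not disappear in large samples, because different slants can lead to different population partitions. With blocks, no normal or SN kernel recovers the modal clusters outside the exceptional case $\ell=0$. If those clusters are the goal, Theorem 5 gives a simple remedy: keep the cores, use the normal kernel and posterior odds, and allocate from high density to low.

We have assumed the success of the first stage, and have not proved it for the Delaunay or pairwise constructions of the package. Kernels with polynomial tails are covered only by Theorem 5. The limit of the sequential rule remains open for general cores, and for the normal kernel with $\gamma=1$. All results are asymptotic and do not rank kernels at a given sample size.

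## Appendix

We work on the almost sure event where (C) holds and the empirical measure converges weakly to $P$. On this event the sample becomes dense in every bounded set.

Convergence of sets is in the sense of Painlevé and Kuratowski. Every sequence of sets has a convergent subsequence, and the limit is closed (Rockafellar and Wets, 1998, Chapter 4). If $G\to L\neq\emptyset$, then $D_G\to D_L$ locally uniformly.

### Proof of Lemma 1

Mills' ratio gives $c(1+|z|)^{-d}e^{-Q(z)/2}\le K(z)\le e^{-Q(z)/2}$, with $c>0$ uniform over bounded $\lambda$. Write $D=D_{G_m}(x)$. For the upper bound use all points of $G_m$. For the lower bound keep only a $Q$-nearest point, and use $|z|^2\le Q(z)$. This gives

$$cn^{-1}(h+\sqrt D)^{-d}e^{-D/(2h^2)}\le\hat f_m(x)\le h^{-d}e^{-D/(2h^2)}.$$

Now take logarithms. ∎

### Proof of Theorem 1

We first argue without regularity. From any subsequence extract a further one along which the groups after step $k$ converge to closed sets, for each $k<B$. In this proof $L^k_m$ denotes these limits, and $U^k$, $F^k_m$ and $F^k$ are formed from them. We prove two statements by induction on $k$.

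(i) $L^k_m\cap L^k_l=C_m\cap C_l$ for $m\ne l$.

(ii) $L^k_m$ has an open subset of full measure, on whose compact subsets all observations eventually carry label $m$ after step $k$.

For $k=0$ both follow from (C). Suppose that they hold for $k-1$, and drop the superscript $k-1$.

*Every level set of $F$ in $U$ is null.* Such a set is covered by level sets of the locally Lipschitz functions $D_{L_l}-D_{L_m}$. At almost every point $x$ of one of these, both terms are differentiable and have equal gradients. At a point of differentiability, $\nabla D_L(x)=\nabla Q(x-a)$ for any nearest point $a\in L$. The map $\nabla Q$ is bi-Lipschitz, so $L_m$ and $L_l$ have a common nearest point $p$. By (i) it is a contact point.

Let $e$ be the eigenvector of the positive eigenvalue at $p$. Short segments from $p$ in the directions $e$ and $-e$ lie in the two cores. Minimality therefore gives $e\cdot\nabla Q(x-p)=0$, which confines $x$ to a null set.

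*The next block.* Let $k<B$. By (ii), the measure with mass $1/n$ at each unlabelled point converges weakly to the restriction of $P$ to $U$. In particular $P(U)=(\pi_k+\dots+\pi_B)P(U^0)$. By Lemma 1, $2h^2r_m\to F_m$ locally uniformly.

Pass to a subsequence along which the smallest value of $2h^2\max_mr_m$ in the block tends to $q_k\in[0,\infty]$. The block eventually contains all observations in a given compact subset of $U\cap\{F>q_k\}$, and none in a given compact subset of $U\cap\{F<q_k\}$. Since level sets are null, $q_k$ solves the first equation in (2). Since $0<\pi_kP(U^0)<P(U)$, we have $0<q_k<\infty$. It follows that

$$L_m\cup\big(U\cap\{F_m>q_k\}\big)\subset L^k_m\subset L_m\cup\{F_m\ge q_k\}.\tag{5}$$

The sets $\{F_m\ge q_k\}$ are disjoint, and the $m$th one avoids $L_l$ for $l\ne m$. This proves (i). Statement (ii) follows because the two ends of (5) differ by a null set.

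*The last block.* A compact subset of $\{F^{B-1}_m>0\}$ avoids $L^{B-1}_l$ for $l\ne m$, and $r_m>0$ on it for large $n$. Hence all its observations end with label $m$. The set $\{F^{B-1}=0\}$ is null, by the first step and (i).

*Regularity.* For regular block sizes, every point of $U\cap\{F_m=q_k\}$ is a limit of points of $U\cap\{F_m>q_k\}$. As $L^k_m$ is closed, it equals the right side of (5). The limits are therefore given by (2) along every subsequence, which proves convergence.

Finally, a real function on an open subset of $\mathbb R^d$ has at most countably many local maximum values, and a monotone function has at most countably many flat pieces. Given $\pi_1,\dots,\pi_{k-1}$, at most countably many $\pi_k$ are therefore irregular. Fubini's theorem completes the proof. ∎

### Proof of Theorem 2

Put $p=0$. Let $C_\pm$ be the core containing $\pm te$ for small $t>0$, and let $W_\pm$ be the corresponding basins. Let $D_m$ be the squared distance to $C_m$ computed with $Q_m(z)=Q(z_1/b_{m1},\dots,z_d/b_{md})$, using the limiting values of the $b_{mj}$. For a common bandwidth $Q_m=Q$. Lemma 1 applies to each group after rescaling.

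*Step 1: labels near the saddle.* We show that every subsequence has a further one with the following property. In some neighbourhood of $0$, the observations in any compact subset of $\{D_\pm<D_\mp\}$ eventually receive label $\pm$.

For the unstudentized rule use (5). At each step $F(0)=0<q_k$, so the sets $L^{B-1}_m$ coincide with the cores near $0$. Hence $F^{B-1}_\pm=D_\mp-D_\pm$ near $0$, as required.

For the studentized rule let $D_{(1)}\le D_{(2)}$ be the two smallest of the $D_m$. By Lemma 1, at the first step

$$4h^2\log(r_m/\mathrm{se})\le-D_{(2)}+o(1)$$

locally uniformly, with equality on compact subsets of $\{D_{(1)}<D_{(2)}\}$. The set $\{D_{(2)}=0\}$ is finite, so $P(D_{(2)}\le\eta)<\pi_1P(U^0)$ for some $\eta>0$. Points in a compact subset of $\{D_{(1)}<D_{(2)}<\eta\}$ eventually outrank those in any compact subset of $\{D_{(2)}>\eta\}$. They therefore belong to the first block if unlabelled, and they take the label of the nearest core.

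*Step 2: the modal boundary.* The local stable manifold of $0$ for the flow $\dot x=\nabla f(x)$ is a $C^2$ graph over $e^\perp$, tangent to $e^\perp$. It contains points

$$x_r=rv+\{\kappa r^2+o(r^2)\}e,\qquad r\downarrow0.$$

Invariance of the graph, at order $r^2$, gives $-2\beta\kappa=\alpha\kappa+f_{evv}/2$. Thus

$$\kappa=-\frac{f_{evv}}{2(\alpha+2\beta)}.\tag{6}$$

Trajectories starting close to $x_r$ on the two sides of this manifold follow the two unstable branches into $C_+$ and $C_-$. So every neighbourhood of $x_r$ meets both open sets $W_+$ and $W_-$.

Suppose that $D_+(x_r)\ne D_-(x_r)$ for all small $r$. By Step 1, a ball around some $x_r$ then receives a single label, and a set of positive probability is mislabelled. This occurs along a further subsequence of any subsequence, so $\liminf\mathrm{Err}_n>0$.

*Step 3: the two distances.* Write $f=f(0)+f_2+f_3+o(|x|^3)$, with $f_2$ quadratic and $f_3$ cubic. The cones $\Gamma_\pm=\{f_2\ge0,\ \pm e\cdot x\ge0\}$ are convex and do not contain $v$. Let $a_\pm\in\partial\Gamma_\pm$ be the unique minimizer of $Q_\pm(v-a)$ over $\Gamma_\pm$, and put

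$$\theta_\pm=e\cdot\nabla Q_\pm(v-a_\pm).$$

The nonzero vector $\nabla Q_\pm(v-a_\pm)$ has nonpositive inner product with every element of $\Gamma_\pm$, and $\pm e$ is interior to $\Gamma_\pm$. Hence $\theta_+<0<\theta_-$.

For $a\in\partial\Gamma_\pm$ put $T(a)=f_3(a)/(\alpha\,e\cdot a)$, with $T(0)=0$. This function is continuous, since $|e\cdot a|$ is comparable to $|a|$ on the cones. Near $0$ the density is strictly convex along $e$. Solving $f=f(0)$ on lines parallel to $e$ shows that $\partial C_\pm$ consists locally of the points

$$a-\{T(a)+o(|a|^2)\}e,\qquad a\in\partial\Gamma_\pm.$$

The nearest point of $C_\pm$ to $x_r$ is on this boundary and within $O(r)$ of $0$. So $r^{-2}D_\pm(x_r)$ is the minimum, over a bounded part of $\partial\Gamma_\pm$, of

$$Q_\pm(v-a)+r\{\kappa+T(a)\}\,e\cdot\nabla Q_\pm(v-a)+o(r),$$

with a uniform remainder. The leading term has the unique minimizer $a_\pm$. Therefore

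$$D_+(x_r)-D_-(x_r)=r^2\{Q_+(v-a_+)-Q_-(v-a_-)\}+r^3\ell+o(r^3),$$

where

$$\ell=\theta_+\{\kappa+T(a_+)\}-\theta_-\{\kappa+T(a_-)\}.$$

If $\ell\ne0$, the difference is nonzero for all small $r$, and Step 2 applies.

The expression $\ell$ is linear in the third derivatives. The coefficient of $f_{eee}$ is $\{\theta_+(e\cdot a_+)^2-\theta_-(e\cdot a_-)^2\}/(6\alpha)$, which is negative unless $a_+=a_-=0$. In that remaining case $\ell$ is a nonzero multiple of $f_{evv}$, by (6).

For the normal kernel with a common bandwidth, put $\mu=\sqrt{\beta/\alpha}$. Then $a_\pm=(v\pm\mu e)/(1+\mu^2)$ and $\theta_-=-\theta_+$. Hence

$$\frac{\ell}{2\theta_+}=\kappa+\frac{\beta f_{eee}+3\alpha f_{evv}}{6(\alpha+\beta)^2}=\frac{\beta\{(\alpha+2\beta)f_{eee}-3\beta f_{evv}\}}{6(\alpha+\beta)^2(\alpha+2\beta)},$$

which gives (3). ∎

### Proof of Theorem 3

Let $\phi_h(t)=\phi(t/h)/h$. For an interval $I$ put

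$$S(z,I)=\frac1{nh^d}\sum_{s(X_i)\in I}K\Big(\frac{z-X_i}h\Big).$$

**Lemma 2** *Under the assumptions of Theorem 3, almost surely,*

$$S(z,I)=f(z)\int_I\phi_h(t-\sigma)\Big\{\frac{g(p,t)}{g(p,\sigma)}\Big\}^{1/2}dt\ \big\{1+O\big(h^2+\Delta_n(h+\rho)\big)\big\}.\tag{7}$$

*This holds uniformly over $z=p+\sigma\nu(p)$ in the tube and intervals $I\subset[-w,w]$ of length at least $h$, where $\rho=\operatorname{dist}(\sigma,I)$.*

*Proof.* To find the mean, integrate first over the surface $\{s=t\}$. For $\xi$ on this surface, $|z-\xi|^2-(t-\sigma)^2$ is nonnegative and vanishes only at $\xi=p+t\nu(p)$. The principal curvatures there are $\kappa_i/(1+t\kappa_i)$. In principal tangent coordinates $y$,

$$|z-\xi|^2-(t-\sigma)^2=\sum_i\frac{1+\sigma\kappa_i}{1+t\kappa_i}\,y_i^2+O(|y|^3).$$

By compactness this minimum is uniformly nondegenerate and uniformly isolated. Laplace's method, in which the odd terms cancel, gives

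$$\int_{s=t}h^{-d}K\Big(\frac{z-\xi}h\Big)f(\xi)\,dS=\phi_h(t-\sigma)f(p+t\nu)\prod_i\Big(\frac{1+t\kappa_i}{1+\sigma\kappa_i}\Big)^{1/2}\{1+O(h^2)\}.$$

Integration over $I$ proves (7) for the mean, with error $O(h^2)$. Integration over a piece of $I$ of length $h^2/\{2(h+\rho)\}$ nearest to $\sigma$ shows that

$$\mathrm E\,S(z,I)\ge c_1\frac h{h+\rho}\,e^{-\rho^2/(2h^2)}.\tag{8}$$

Each summand of $S(z,I)$ is at most $(nh^d)^{-1}e^{-\rho^2/(2h^2)}$. By Chernoff's inequality, a relative deviation exceeding $A\Delta_n(h+\rho)$ has probability at most

$$2\exp\{-c_1A^2\Delta_n^2(h+\rho)nh^{d+1}/3\}\le2n^{-c_1A^2/3}.$$

Take $A$ large, and apply the Borel–Cantelli lemma with $z$ and the endpoints of $I$ on grids of mesh $n^{-3}$. Moving $z$ to the grid multiplies every summand by $1+O(n^{-3}h^{-2})$. Any $I$ lies between two grid intervals, whose means differ by a factor of the same form, by (8). These errors are $o(\Delta_nh)$. ∎

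We show that no point with $s\ge\varepsilon_n$ receives label 1. The other side is symmetric. Choose $w_0<w$ such that the two shells $\{w_0\le|s|\le w\}$ lie in the interiors of the cores. Suppose that $x$ is the first point with $a:=s(x)\ge\varepsilon_n$ to receive label 1, and consider the groups just before this happens. Then $G_1\subset\{s<\varepsilon_n\}$.

Suppose first that $a>w$. The shortest segment from $x$ to $\Sigma$ crosses the outer shell, so for large $n$ some point of $G_2$ is within $a-w_0$ of $x$. All points of $G_1$ are at distance at least $a-\varepsilon_n$. Thus

$$S_1(x)/S_2(x)\le n\exp\{-(w_0-\varepsilon_n)^2/(2h^2)\}<1,$$

which is impossible. Since the shell is already labelled, $a<w_0$.

Let $y$ be an unlabelled point of the tube with the largest value of $s$, possibly $x$ itself. Put $b=s(y)\in[a,w_0)$ and $\rho=b-a$. All observations with $b<s\le w$ are labelled, and their label is 2. Because the rule chose $x$, we have $r_1(x)\ge r_2(y)$. Equivalently,

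$$S_1(x)S_1(y)\ge S_2(x)S_2(y).\tag{9}$$

For $z\in\{x,y\}$ we have

$$S_2(z)\ge S(z,(b,w]),\qquad S_1(z)\le S(z,[a/2,a])\{1+O(h^2)\}.$$

For the second bound, the points with $s<a/2$ contribute at most

$$h^{-d}\exp\{-(s(z)-a)^2/(2h^2)-a^2/(8h^2)\}.$$

Compare this with (8), using $a\ge ch\sqrt{\log n}$ with $c$ large.

On $[a/2,w]$, condition (V) gives $\partial_t\log g^{1/2}\ge k:=c_0a/4$. Apply Lemma 2, noting that truncation of the normal integrals at $w$ has an exponentially small relative effect. Up to factors $1+O\{(h+\Delta_n)(h+\rho)\}$, we obtain

$$S_1(x)\le f(x)\int_0^\infty\phi_h(t)e^{-kt}dt\le\tfrac12f(x)e^{-kh/2},\qquad S_1(y)\le f(y)\Phi(-\rho/h)e^{-k\rho},$$

$$S_2(x)\ge f(x)\Phi(-\rho/h),\qquad S_2(y)\ge\tfrac12f(y).$$

The densities and the normal tails cancel, and we are left with

$$\log\frac{S_1(x)S_1(y)}{S_2(x)S_2(y)}\le(h+\rho)\big\{-c_0a/8+O(h+\Delta_n)\big\}.$$

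The implied constant does not depend on $c$ once $c$ is large. Since $a\ge\varepsilon_n$, the right side is negative for large $c$. This contradicts (9). ∎

### Proof of Theorem 4

The function $N=\sqrt Q$ is positively homogeneous and subadditive, and $N(z)\ge|z|$. Its dual $N^\circ(v)=\max\{v\cdot z:N(z)\le1\}$ satisfies

$$N^\circ(v)^2=\sum_jv_j^2\{1-\delta_j^2\,1(\lambda_jv_j<0)\}.$$

So (4) says that $N^\circ(v)<N^\circ(-v)$.

*Step 1: group 1 stays in $\Omega$.* Choose $\eta>0$ such that the closed $\eta$-neighbourhood of $\partial\Omega$ lies in the interior of $C_2$. Suppose that $G_1\subset\Omega$, as is true initially for large $n$, and let $x\notin\Omega$ be unlabelled.

The segment from $x$ to its $N$-nearest point in $G_1$ crosses $\partial\Omega$ at some $\xi$, at distance at least $\eta$ from that point. Some $\xi'\in G_2$ has $N(\xi-\xi')\le\eta/2$. Hence $D_{G_2}(x)^{1/2}\le D_{G_1}(x)^{1/2}-\eta/2$. By Lemma 1, for large $n$ and uniformly in $x$,

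$$2h^2r_2(x)\ge\tfrac14\eta\,D_{G_1}(x)^{1/2}>0.\tag{10}$$

By induction $G_1\subset\Omega$ throughout.

*Step 2: a half-space comparison.* The lower limit of $\max_{G_1}v\cdot x$ is at least $\max_{C_1}v\cdot x$, by (C). Suppose that the upper limit is larger. Then there are $a'>a>\max_{C_1}v\cdot x$ such that, along a subsequence, some $y_n$ with $v\cdot y_n\ge a'$ receives label 1.

Stop just before the first point $x_n$ with $v\cdot x_n\ge a$ receives label 1. Along a further subsequence $x_n\to x$ and $y_n\to y$, and the unlabelled set and the two groups converge to closed sets $L_0,L_1,L_2$. These three sets cover $\mathbb R^d$. Also $x,y\in L_0$ and $L_1\subset\{v\cdot z\le a\}$.

By Lemma 1, the winning score $2h^2r_1(x_n)$ tends to

$$\rho^2:=D_{L_2}(x)-D_{L_1}(x)\ge0.\tag{11}$$

No unlabelled point has a higher score. Hence $D_{L_1}-D_{L_2}\le\rho^2$ on $L_0$, and $L_0$ is bounded by (10).

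On the half-space $H=\{z:v\cdot z>a+\rho N^\circ(v)\}$ we have $D_{L_1}>\rho^2$. So $H$ meets neither $L_1$ nor $L_0\cap L_2$. As $H$ is connected and unbounded, it follows that $H\subset L_2$ and $H\cap L_0=\emptyset$.

If $\rho=0$, then $y\in H\cap L_0$, a contradiction. If $\rho>0$, choose $z$ with $N(z)=1$ and $-v\cdot z=N^\circ(-v)$. Put $t=\rho N^\circ(v)/N^\circ(-v)<\rho$. Then $x-tz\in\overline H\subset L_2$, so $D_{L_2}(x)\le t^2<\rho^2$. This contradicts (11). ∎

### Proof of Theorem 5

Call a vector $\xi$ *good for* $u\neq0$ if $\Pr(\xi\cdot Z<0\mid u\cdot Z<0)>1/2$. This is an open condition on the pair $(\xi,u)$.

**Lemma 3** *Almost surely the following holds. Let $x_n\to x$ be points allocated by the height rule, along any subsequence, with $\nabla f(x)\ne0$. Let $\psi$ be $C^1$ near $x$, with $\psi(x_n)\ge0$. Suppose that in a fixed neighbourhood of $x$ there is no initial label other than $m$, and all points with $\psi\ge0$ labelled before $x_n$ have label $m$. If $\psi(x)>0$, or if $\nabla\psi(x)$ is good for $\nabla f(x)$, then $x_n$ receives label $m$ for large $n$.*

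*Proof.* Chernoff's inequality and the Borel–Cantelli lemma give two almost sure facts. First, for each integer $j$, the lattice cubes of side $h/j$ in a bounded region contain $n(h/j)^d\{f+o(1)\}$ observations, uniformly. Second, eventually no lattice cube of side $h$ anywhere contains more than $3nh^d\sup f$ observations. For the second fact, condition on one observation in the cube and take a union bound over the $n$ observations.

Put $Z_i=(x_n-X_i)/h$. The first fact gives convergence of Riemann sums on bounded sets. The second, with the summability of $K$, controls the tails. Hence the measures $(nh^d)^{-1}\sum_iK(Z_i)\delta_{Z_i}$ converge weakly to $f(x)K(z)\,dz$.

Write $u=\nabla f(x)$ and $\xi=\nabla\psi(x)$. Uniformly for bounded $z$,

$$\tilde f(x_n-hz)-\tilde f(x_n)=-h\{u\cdot z+o(1)\},\qquad \psi(x_n-hz)\ge-h\{\xi\cdot z+o(1)\}.$$

Let $A=\{u\cdot z<0\}$ if $\psi(x)>0$, and $A=\{u\cdot z<0,\ \xi\cdot z<0\}$ otherwise. Points with $Z_i$ in a compact subset of $A$ already have label $m$. Points with $Z_i$ in a compact subset of $\{u\cdot z>0\}$ have label $m$ or no label. Therefore

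$$\liminf S_m(x_n)\ge f(x)\Pr(Z\in A)>f(x)\{\Pr(u\cdot Z<0)-\Pr(Z\in A)\}\ge\limsup\sum_{l\ne m}S_l(x_n).\qquad∎$$

*(b) implies (a).* Under (b), every $\xi$ with $\xi\cdot u>0$ is good for $u$. This is clear if $\xi$ is parallel to $u$. Otherwise the component of $\xi$ orthogonal to $u$ gives conditional probability exactly $1/2$. Adding a positive multiple of $u$ increases this probability strictly, since $K>0$.

Let $\varphi_t$ be the gradient flow. It is complete, because a trajectory has length at most $(T\sup f)^{1/2}$ in time $T$. Let $V$ be the component of $\{f\ge t_0\}$ around the $m$th mode, with $t_0$ just below the modal height. Any compact subset of $W_m$ lies in the compact set $E=\varphi_{-T}(V)\subset W_m$ for large $T$.

Near $E$ we have $E=\{\psi\ge0\}$, where $\psi=f\circ\varphi_T-t_0$. On $\partial E$,

$$\nabla\psi\cdot\nabla f=|\nabla f|^2\circ\varphi_T>0.$$

The other cores are forward invariant and do not contain the $m$th mode, so they are disjoint from $E$.

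Suppose that along a subsequence some point of $E$ receives a wrong label, and let $x_n$ be the first such point. A limit point of $x_n$ is not the mode, by (C), and so it is not critical. Lemma 3 then gives $x_n$ the label $m$, a contradiction.

*(a) implies (b).* If (b) fails, two adjacent quadrants of some orthonormal pair have unequal mass. So there are orthonormal $u,v$ with $v$ good for $u$.

For $\xi\perp u$, let $\tau(\xi)$ be the median of $\xi\cdot Z/|u\cdot Z|$ given $u\cdot Z<0$. Then $\xi+tu$ is good for $u$ exactly when $t>\tau(\xi)$. The function $\tau$ is continuous and positively homogeneous, and $\tau(v)=-3k$ for some $k>0$. Hence there is $L>0$ with

$$\tau(v+\xi)\le-2k+L|\xi|\qquad\text{for all }\xi\perp u.\tag{12}$$

Write points as $y-tu$ with $y\perp u$, and let $\langle y\rangle=(1+|y|^2)^{1/2}$. Define

$$\psi=v\cdot y+kt-\frac k{2L}-(\langle y\rangle+Lt-3)_+^2,\qquad E=\{\psi\ge0,\ t\ge0\}.$$

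With $\chi=2(\langle y\rangle+Lt-3)_+$, we have

$$\nabla\psi=v-\chi y/\langle y\rangle+(L\chi-k)u.$$

By (12) this is good for $u$ everywhere. The set $E$ is compact. Its top layer $E\cap\{t\le1/(4L)\}$ lies in $\{v\cdot y>0\}$. Its interior contains the point $y=0$, $t=1/L$, and hence a closed ball on which $v\cdot y<0$.

Let $f$ be the equal mixture of $N(\pm2v,I)$. Its basins are $W_\pm=\{\pm v\cdot x>0\}$. The point $-u$ lies outside the cores, and $\nabla f(-u)$ is a positive multiple of $u$. Replace $E$ by $-u+\epsilon E$, and transport $\psi$ in the same way. For small $\epsilon$ this set avoids the cores, and $\nabla\psi$ is good for $\nabla f$ throughout it.

If (a) held, all observations in the top layer would eventually have label $+$. Lemma 3, applied to the first point of $E$ with label $-$, would then show that all observations in $E$ eventually have label $+$. But $E$ contains a closed ball inside $W_-$, which contradicts (a).

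*The case $d\ge3$.* A uniform direction clearly gives (b). For the converse we use spherical harmonics, in the usual manner for problems of Pompeiu type (see Schneider, 1969).

Let $\zeta$ be the density of $Z/|Z|$ minus the uniform density. By (b), $\zeta$ is orthogonal to all rotations of $q=1(z_1>0,z_2>0)$. The spaces $\mathcal H_j$ of spherical harmonics are inequivalent irreducible representations of $SO(d)$. So the projection of $\zeta$ on $\mathcal H_j$ is a weighted integral of rotations of $\zeta$, and it too is orthogonal to all rotations of $q$. If this projection is nonzero, irreducibility gives $q\perp\mathcal H_j$. We exclude this for every $j\ge1$.

Write $j=m+2k$ with $m\in\{1,2\}$, and $z_1+iz_2=\sqrt t\,e^{i\theta}$. Under the uniform law, $\theta$ is uniform and independent of $t$, whose density is proportional to $(1-t)^b$ with $b=(d-4)/2>-1$. Let $P_k$ be the orthogonal polynomial of degree $k$ for the weight $t^m(1-t)^b$ on $(0,1)$. The polynomial $(z_1+iz_2)^mP_k(t)$ is orthogonal on the sphere to all polynomials of lower degree, so it belongs to $\mathcal H_j$. By Rodrigues' formula, its inner product with $q$ is a nonzero multiple of

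$$\int_0^{\pi/2}e^{im\theta}d\theta\ \int_0^1t^{-m/2}\frac{d^k}{dt^k}\big\{t^{m+k}(1-t)^{b+k}\big\}\,dt.$$

The first factor is nonzero. In the second, integrate by parts $k$ times. The boundary terms vanish and the resulting integrand is positive. Hence all projections of $\zeta$ vanish, and $\zeta=0$.

The statement on product kernels now follows from the theorem of Letac (1981): if $d\ge3$ independent real variables have no atom at zero and their vector has a uniformly distributed direction, then they are centred normal with a common variance. ∎

## References

Arias-Castro, E., Qiao, W.: Moving up the cluster tree with the gradient flow. arXiv:2109.08362 (2021)

Azzalini, A., Menardi, G.: Clustering via nonparametric density estimation: the R package pdfCluster. Journal of Statistical Software **57**, 1–26 (2014)

Azzalini, A., Torelli, N.: Clustering via nonparametric density estimation. Statistics and Computing **17**, 71–80 (2007)

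Casa, A., Chacón, J.E., Menardi, G.: Modal clustering asymptotics with applications to bandwidth selection. arXiv:1901.07300 (2019)

Chacón, J.E.: A population background for nonparametric density-based clustering. Statistical Science **30**, 518–532 (2015)

Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U.: Consistent procedures for cluster tree estimation and pruning. IEEE Transactions on Information Theory **60**, 7900–7912 (2014)

Chazal, F., Guibas, L.J., Oudot, S.Y., Skraba, P.: Persistence-based clustering in Riemannian manifolds. Journal of the ACM **60**, article 41 (2013)

Chen, Y.-C., Genovese, C.R., Wasserman, L.: Statistical inference using the Morse–Smale complex. Electronic Journal of Statistics **11**, 1390–1433 (2017)

Cholaquidis, A., Fraiman, R., Sued, M.: On semi-supervised learning. arXiv:1805.09180 (2018)

Evans, L.C.: Convergence of an algorithm for mean curvature motion. Indiana University Mathematics Journal **42**, 533–557 (1993)

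García Trillos, N., Slepčev, D.: Continuum limit of total variation on point clouds. Archive for Rational Mechanics and Analysis **220**, 193–241 (2016)

Letac, G.: Isotropy and sphericity: some characterisations of the normal distribution. Annals of Statistics **9**, 408–417 (1981)

Narayanan, H., Belkin, M., Niyogi, P.: On the relation between low density separation, spectral clustering and graph cuts. Advances in Neural Information Processing Systems **19** (2006)

Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

Rodriguez, A., Laio, A.: Clustering by fast search and find of density peaks. Science **344**, 1492–1496 (2014)

Salehi, M., Bekker, A., Arashi, M.: A semi-parametric density estimation with application in clustering. Journal of Classification **40**, 52–78 (2023)

Schneider, R.: Functions on a sphere with vanishing integrals over certain subspheres. Journal of Mathematical Analysis and Applications **26**, 381–384 (1969)
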